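# CONDITIONAL VARIANCE ESTIMATION WITHOUT SMOOTHNESS OF THE MEAN: A DICHOTOMY FOR DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine when the conditional variance function of a heteroscedastic regression can be estimated if the mean function is only measurable, with bounded local mean square. The errors are stationary, ergodic and independent of the covariates. The covariates are independent, or polynomially $\alpha$-mixing with smooth joint densities. If adding some i.i.d. noise makes the errors i.i.d., no estimator is uniformly consistent once the bound on the mean is large. For every other error process, including uncorrelated and long memory ones, a local $M$-estimator with bounded scores recovers a $\beta$-Hölder variance function of $d$ variables, up to a constant factor, at the minimax rate $n^{-\beta/(2\beta+d)}$. It resists outlying responses and, under further conditions, is asymptotically normal. The constant factor is recovered at the same rate when the error law is known and has summable mixing coefficients. We also characterize the compact, uniformly ergodic families of error laws over which this factor can be estimated consistently.

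**1. Introduction.** Suppose that $(X_i,Y_i)$, $1\le i\le n$, are observed from the heteroscedastic regression model

$$(1.1)\qquad Y_i=m(X_i)+\sigma(X_i)\varepsilon_i .$$

Here $\{X_i\}$ is a strictly stationary sequence in $\mathbb R^d$, and $\{\varepsilon_i\}$ is a strictly stationary sequence with mean 0 and variance 1, independent of $\{X_i\}$. Thus $\sigma^2(x)=\mathrm{Var}(Y_i\mid X_i=x)$. A basic question is whether a $\beta$-Hölder function $\sigma^2$ can be estimated at the classical rate $n^{-\beta/(2\beta+d)}$ although $m$ is unknown.

The known answers rest on smoothness of $m$. Hall and Carroll [**10**] studied the effect of estimating the mean, and Fan and Yao [**5**] showed that a twice differentiable mean has no first order effect. Wang et al. [**16**] found the minimax rate for an equispaced design. For independent data with a univariate random design and an $s$-Hölder mean, Shen et al. [**14**] obtained the minimax rate

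$$n^{-\beta/(2\beta+1)}\vee n^{-4s\beta/(4s\beta+2s+\beta)} .$$

The classical rate therefore needs $s\ge\beta/(4\beta+2)$, and the exponent tends to zero with $s$. Aronow and Lopatto [**1**] and Dobriban et al. [**3**] treat a constant variance in several dimensions, and their rates also depend on $s$.

Dependence has usually been treated as a further obstacle. Guo and Koul [**9**] showed that long memory can give kernel estimators of $\sigma^2$ slower rates and non-normal limits. Kulik and Wichelhaus [**12**] showed that under long memory the estimation of the mean has an adverse effect on the variance estimator.

Outliers are a third difficulty. Boente et al. [**2**] studied local $M$-estimators of scale built from differences of responses. Wang and Tang [**17**], whose paper is our starting point, applied a local linear $M$-smoother to squared residuals from $\alpha$-mixing data with a twice differentiable mean. They sought an estimator that is both robust and as accurate as the usual one, and they named long memory as the next case to study.

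We show that serial dependence of the errors can replace smoothness of the mean altogether, and we find exactly which error processes have this property. Call the errors *maskable* if $\{\varepsilon_i+\xi_i\}$ is i.i.d. for some i.i.d. sequence $\{\xi_i\}$ independent of them. Independent errors are maskable. Correlated errors, errors with volatility clustering, and all dependent errors with an exponential moment are not. Let $m$ range over the measurable functions whose mean square is at most $M^2$ on cubes of volume at least $1/n$, and let the covariates satisfy Assumption 2 below.

For maskable errors and large $M$, neither $\sigma^2(x)$ nor $\sigma(x)/\sigma(0)$ has a uniformly consistent estimator, even if the error law is known. For all other ergodic errors, the minimax rate for $\sigma(x)/\sigma(0)$ is $n^{-\beta/(2\beta+d)}$. It is attained by a robust estimator that does not estimate $m$ and needs no mixing condition or fourth moment for the errors. The error law enters only through the choice of a number of lags. The same rate is minimax for $\sigma^2(x)$ itself when the error law is known, is not maskable and has summable mixing coefficients.

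Several of the ideas used have a history. Removing white noise by means of lagged variables goes back to Reiersøl [**13**]. Cancelling an unknown noise in ratios of characteristic functions goes back to Kotlarski [**11**]. Gassiat and Rousseau [**8**] and Gassiat et al. [**7**] showed that dependence can make a deconvolution model identifiable, and our contrast (2.4) is of their type. Efromovich [**4**] observed that a random design protects the shape of a regression curve from long memory. The new points here are the local estimating function (2.2), its identification of scale for every process that is not maskable, and the matching converse.

Section 2 defines the estimators and lists the assumptions. The theorems are stated in Section 3 and proved in Section 4. Section 5 discusses their limits.

**2. Local $M$-estimator and assumptions.** Write $|\cdot|$ for the maximum norm of a vector and $\mathrm i=\sqrt{-1}$. Let $I=[-1,1]^d$, $I'=[-2,2]^d$ and $g(x)=\sigma(x)/\sigma(0)$. We first estimate $g$ on $I$, and then $\sigma(0)$.

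If the covariates are independent and $Z_i$ is a bounded function of earlier observations, then

$$E\big(Z_ie^{\mathrm itY_i/g(X_i)}\mid X_i=x\big)=e^{\mathrm itm(x)/g(x)}\,E\big(Z_ie^{\mathrm it\sigma(0)\varepsilon_i}\big).$$

The ratio of two such expressions, for two choices of $Z_i$, is free of both $m$ and $x$. We fit $g$ so that the ratios at $0$ and at $x$ agree.

Let $K$ be a kernel, $h$ a bandwidth, $k\ge1$ a number of lags, $\ell=\lceil\beta\rceil-1$ and $v_n=(nh^d)^{-1/2}$. Let $q=(q_1,q_2,\dots)^T$, with $q_1=1$, be an orthonormal basis in $L^2(K)$ of the polynomials of degree at most $\ell$. Put $x_0=0$, $x_1=x$ and $V_{ij}=(X_i-x_j)/h$. For $z=(t,\tau,r)\in[-1,1]\times[-1,1]^k\times[0,1]$ and a polynomial $P$, define

$$Z_i(\tau,r)=\prod_{l=1}^ke^{\mathrm i\tau_lY_{i-l}}1\{|X_{i-l}|\le r\},$$

$$(2.1)\qquad \widehat S_j(P;z)=\frac1{nh^d}\sum_{i=k+1}^n\widehat w_iK(V_{ij})q(V_{ij})e^{\mathrm itY_iP(V_{ij})}Z_i(\tau,r),$$

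and $\widehat A_j(P;z)=\widehat S_j(P;(t,0,1))$. The weights $\widehat w_i=\widehat w(X_i,\dots,X_{i-k})$ equal 1 for independent covariates. Otherwise they are the inverse density estimates of Lemma 4.2. For $\theta=(P_0,P_1)$, let

$$(2.2)\qquad \widehat\Psi(\theta;z)=\widehat S_0(P_0;z)\widehat A_1(P_1;z)^T-\widehat A_0(P_0;z)\widehat S_1(P_1;z)^T .$$

Let $L\ge2$ be as in Assumption 3. Let $\Theta_n$ consist of the pairs of polynomials of degree at most $\ell$ with $P_0(0)=1$, $P_1(0)\in[1/(2L^2),2L^2]$, and all nonconstant coefficients bounded by $(h+v_n)^{1/2}$. The local $M$-estimator $\widehat\theta=(\widehat P_0,\widehat P_1)$ is a measurable minimizer of $\|\widehat\Psi(\theta)\|$ over $\Theta_n$. Here $\|\cdot\|^2$ is the sum of the squared moduli of the entries, integrated over $z$. We set $\widehat g(x)=1/\widehat P_1(0)$.

For $u\in I$, let $\widehat G(u)=\widehat P_1((u-x)/h)$, computed at a point $x\in h\mathbb Z^d\cap I$ nearest to $u$. This estimates the whole curve $1/g$.

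For an error law $\mathcal L$ and $t=(t_0,\dots,t_k)$, put

$$\Phi(t)=Ee^{\mathrm i\sum_lt_l\varepsilon_{-l}},\qquad \Phi_n(t)=\frac1n\sum_{i=k+1}^ne^{\mathrm i\sum_lt_l\varepsilon_{i-l}},\qquad \Lambda_{\mathcal L}(t)=\frac{\Phi(t)}{\prod_l\varphi(t_l)},$$

where $\varphi$ is the characteristic function of $\varepsilon_0$. Since $|\varphi|\ge1/2$ on $[-1,1]$, $\Lambda_{\mathcal L}$ is defined for $|t|\le1$. Let

$$(2.3)\qquad \widehat F(t)=\frac1n\sum_{i=k+1}^n\widehat w_i\prod_{l=0}^ke^{\mathrm it_l\widehat G(X_{i-l})Y_{i-l}}1\{X_{i-l}\in I\}.$$

Given a family $\mathcal E$ of error laws, let $(\widehat b,\widehat{\mathcal L})\in[1/L,L]\times\mathcal E$ minimize

$$(2.4)\qquad \int_{|t|\le1/L}\Big|\widehat F(t)\widehat F(0)^k-\Lambda_{\mathcal L}(bt)\prod_{l=0}^k\widehat F(t_l\mathbf e_l)\Big|^2dt,$$

where the $\mathbf e_l$ are the coordinate vectors. We set $\widehat\sigma(x)=\widehat b\,\widehat g(x)$.

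We use the following conditions.

**Assumption 1.** The error law belongs to a set $\mathcal E$ of laws of strictly stationary sequences with mean 0 and variance 1. The set $\mathcal E$ is compact for convergence of finite-dimensional distributions. It is uniformly ergodic, in the sense that $\sup_{\mathcal E}E|\Phi_n(t)-\Phi(t)|^2\to0$ for every $k$ and $t$.

**Assumption 2.** The covariates are strictly stationary and independent of the errors. The densities of $X_0$ and of $(X_0,X_j)$, $j\ge1$, exist and are bounded uniformly in $j$. One of the following holds.

(a) The $X_i$ are independent, and their density is bounded away from zero on $I'$.

(b) The sequence is $\alpha$-mixing with $\alpha(j)=O(j^{-\kappa})$ for some $\kappa>2$. For each $k$, the density $f$ of $(X_0,\dots,X_{-k})$ is positive and infinitely differentiable on $(I')^{k+1}$.

**Assumption 3.** The pair $(m,\sigma)$ belongs to the class $\mathcal F_n$ of measurable functions with the following properties. On $I'$ we have $\sigma\ge1/L$, the derivatives of $\sigma$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. The average of $m^2$ is at most $M^2$ over every cube in $I'$ of volume at least $1/n$.

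**Assumption 4.** $K$ is a bounded probability density on $[-1,1]^d$, $h\to0$ and $nh^d\to\infty$.

**Assumption 5.** Before the estimators are computed, the responses with indices in a set $O$ may be replaced by arbitrary values. Both $O$ and these values may depend on the data. We put

$$\rho_n=\sup_{x\in I}\frac1{nh^d}\#\big\{i:|X_i-x|\le h,\ \{i-k,\dots,i\}\cap O\ne\emptyset\big\}.$$

**Definition 2.1.** A law $\mathcal L$ is *maskable* if errors with this law are maskable in the sense of Section 1. Two laws $\mathcal L,\mathcal L'$, possibly equal, are *confounded* if $\{\varepsilon_i+\xi_i\}$ and $\{c\varepsilon_i'+\xi_i'\}$ have the same law for some positive $c\ne1$. Here $\varepsilon\sim\mathcal L$, $\varepsilon'\sim\mathcal L'$, and $\xi,\xi'$ are i.i.d. sequences independent of $\varepsilon,\varepsilon'$, respectively.

**Remark 2.2.** Assumption 1 holds for any single ergodic law, and for any compact family whose mixing coefficients have a common bound tending to zero. Assumption 2(b) holds for nondegenerate stationary Gaussian autoregressions. Assumption 3 allows every measurable $m$ with $|m|\le M$.

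**Remark 2.3.** By Lemma 4.1, a maskable law has $\Lambda_{\mathcal L}=1$ near the origin. Differentiation then gives $E\varepsilon_0\varepsilon_j=0$ for $j\ne0$. Also

$$E(1-\cos t\varepsilon_0)(1-\cos t\varepsilon_j)=\{E(1-\cos t\varepsilon_0)\}^2$$

for small $t$. Dividing by $t^4$ and using Fatou's lemma, followed by dominated convergence, gives $E\varepsilon_0^2\varepsilon_j^2=1$. So correlated errors are not maskable, and neither are ARCH type errors with $E\varepsilon_0^2\varepsilon_j^2\in(1,\infty]$. If $\varepsilon_0$ has an exponential moment, then $\Phi$ is analytic, and maskable means independent.

In general the two notions differ. Take a symmetric density $p$ with finite variance whose characteristic function vanishes outside $[-1,1]$. Draw $\varepsilon_i$ from $p(y)(1\pm\cos3y)$, with signs chosen by a positively correlated two-state Markov chain, and rescale. The two densities have the same characteristic function on $[-2,2]$, so this dependent sequence is maskable.

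**3. Main results.** Put

$$\delta_n=h^\beta+v_n,\qquad \omega_n^2=\sup_{\mathcal E}\sup_{|t|\le1}E|\Phi_n(t)-\Phi(t)|^2,\qquad K^*(v)=K(v)q(0)^Tq(v).$$

The design law and $k$ are fixed. In Theorems 3.1 and 3.3, stochastic orders are uniform over $(m,\sigma)\in\mathcal F_n$, $\mathcal L\in\mathcal E$ and $x\in I$.

**Theorem 3.1.** *Let Assumptions* 1–5 *hold, and suppose that no law in $\mathcal E$ is maskable. There is a $k_0$ such that, for each $k\ge k_0$,*

$$\widehat g(x)-g(x)=O_p(\delta_n+\rho_n),\qquad \int_I|\widehat G-1/g|=O_p(\delta_n+\rho_n).$$

*One can take $k_0=j$ if every law in $\mathcal E$ has $E\varepsilon_0\varepsilon_j\ne0$ or $E\varepsilon_0^2\varepsilon_j^2\ne1$.*

The choice $h\asymp n^{-1/(2\beta+d)}$ gives $\delta_n\asymp n^{-\beta/(2\beta+d)}$. This rate is unchanged by $O(n^{\beta/(2\beta+d)})$ outlying responses, wherever they are placed.

**Theorem 3.2.** *In the setting of Theorem* 3.1, *fix $\mathcal L$, $\sigma$ and $m$ with $|m|\le M$. Let $0$ and $x\ne0$ be Lebesgue points of $m$ and, in case* (a), *of the design density. Suppose that $h^\beta=o(v_n)$, $\rho_n=o_p(v_n)$ and, in case* (b), *$nv_n^{\kappa+1}\to0$. Then*

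$$\sqrt{nh^d}\,\Big(\frac{\widehat g(x)}{g(x)}-1\Big)\xrightarrow{D}N(0,\Sigma).$$

*The variance $\Sigma\in[0,\infty)$ is given in* (4.10). *It depends on the errors only through the law of $k+1$ consecutive terms.*

**Theorem 3.3.** *Let Assumptions* 1–5 *hold.*

(i) *If $\mathcal E$ consists of one law, which is not maskable, then for $k\ge k_0$,*

$$\widehat\sigma^2(x)-\sigma^2(x)=O_p(\delta_n+\rho_n+\omega_n).$$

*The same holds for $k\ge2$ if $\mathcal E$ is the family of Gaussian* AR(1) *laws whose coefficient has modulus in a given compact subset of $(0,1)$.*

(ii) *If no two laws in $\mathcal E$, equal or distinct, are confounded and there are no outliers, then $\sigma^2(x)$ has a uniformly consistent estimator.*

For the converse, let there be no outliers. Fix $x\in I\setminus\{0\}$, let $T$ be either $\sigma^2(x)$ or $g(x)$, and put

$$\mathcal R_n(s)=\inf_{\widehat T}\ \sup_{\mathcal F_n\times\mathcal E}\Pr(|\widehat T-T|\ge s).$$

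**Theorem 3.4.** *Under Assumptions* 1 *and* 2, *each of the following holds for some $c>0$.*

(i) *For all $L\ge2$ and $M>0$, $\liminf\mathcal R_n(cn^{-\beta/(2\beta+d)})\ge1/4$.*

(ii) *If $\mathcal E$ contains a maskable law and $M$ is large enough, $\liminf\mathcal R_n(c)\ge1/2$.*

(iii) *If $\mathcal E$ contains two confounded laws, $T=\sigma^2(x)$, and $L$ and $M$ are large enough, $\liminf\mathcal R_n(c)\ge1/2$.*

Summable $\alpha$-mixing coefficients of the errors give $\omega_n=O(n^{-1/2})$. Theorems 3.1, 3.3 and 3.4 therefore yield the dichotomy.

**Corollary 3.5.** *Let Assumption* 2 *hold, and let $\mathcal E$ consist of one ergodic law. If this law is maskable and $M$ is large, neither $g(x)$ nor $\sigma^2(x)$ has a uniformly consistent estimator. If it is not maskable, the minimax rate in probability for $g(x)$ is $n^{-\beta/(2\beta+d)}$ for every $M>0$. In that case the same is true of $\sigma^2(x)$, provided the errors have summable $\alpha$-mixing coefficients.*

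**4. Lemmas and proofs.** In this section $Y_i$ denotes the uncontaminated response and $\sigma_j=\sigma(x_j)$. Positive constants $c,C$ and terms $o(1)$ are uniform in $x$, $(m,\sigma)$ and $\mathcal L$, except in the proof of Theorem 3.2. The subscript $\varepsilon$ indicates conditioning on all the errors.

We use two standard inequalities [**6**, Section 2.6]. If $U_1,\dots,U_N$ are complex variables of modulus at most 1 that depend on successive blocks at distance at least $j$ from one another, then

$$(4.1)\qquad |\mathrm{Cov}(U_1,U_2)|\le16\alpha(j),\qquad \Big|E\prod U_l-\prod EU_l\Big|\le16N\alpha(j).$$

In case (a), let $w=1$, let $\pi$ be the density of $X_0$, and let $f$ be the product density. In case (b), let $w=1/f$ and $\pi=1$. In both cases

$$(4.2)\qquad (fw)(u_0,\dots,u_k)=\prod_{l=0}^k\pi(u_l)\quad\text{on }(I')^{k+1}.$$

Fix $B>1$. Let $\Omega_n$ be the event that $n^{-1}\sum_{i\le n}\varepsilon_i^2\le B$ and $\sup_{|t|\le4L^3}|\Phi_n(t)-\Phi(t)|\le o_n$. The first condition bounds the first and second derivatives of $\Phi_n$. Hence Assumption 1 and a finite net give $\Pr(\Omega_n)\ge1-1/B-o(1)$ if $o_n\to0$ slowly enough. The bound on the second derivatives also gives $\nabla\Phi_n-\nabla\Phi=o(1)$ on $\Omega_n$, uniformly for $|t|\le3L^3$. Since $B$ is arbitrary, it suffices to prove the upper bounds on $\Omega_n$, with constants depending on $B$.

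**Lemma 4.1.** *A law $\mathcal L$ is maskable if and only if, for some $\eta>0$, $\Lambda_{\mathcal L}(t)=1$ for all $k$ and all $|t|\le\eta$. Two laws are confounded if and only if, for some $\eta>0$ and positive $c\ne1$, $\Lambda_{\mathcal L}(t)=\Lambda_{\mathcal L'}(ct)$ for all $k$ and all $|t|\le\eta$. The noises can always be chosen with finite variance. In particular, a maskable law is confounded with itself.*

*Proof of Lemma* 4.1. Adding an independent i.i.d. sequence multiplies the numerator and denominator of $\Lambda$ by the same factor. This factor is nonzero on a cube whose side does not depend on $k$. This proves necessity in both statements.

For sufficiency, let $\zeta_i$ be i.i.d. with density proportional to $\{\sin(\eta y/8)/y\}^4$. They have finite variance, and their characteristic function $\chi$ vanishes outside $[-\eta/2,\eta/2]$. In the first case $\{\varepsilon_i+\zeta_i\}$ has joint characteristic function $\prod_l\varphi(t_l)\chi(t_l)$ everywhere.

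In the second case take $\xi_i=\zeta_i+ce_i'$ and $\xi_i'=\zeta_i+e_i$, where $e_i,e_i'$ are independent draws from the marginals of $\mathcal L,\mathcal L'$. The two joint characteristic functions are

$$\Phi_{\mathcal L}(t)\prod_l\varphi_{\mathcal L'}(ct_l)\chi(t_l)\quad\text{and}\quad\Phi_{\mathcal L'}(ct)\prod_l\varphi_{\mathcal L}(t_l)\chi(t_l),$$

and they agree for all $t$. $\square$

**Lemma 4.2.** *Under Assumption* 2 *there is an estimator $\widehat w$, based on the covariates, whose maximal error $\Delta_n$ on $[-3/2,3/2]^{(k+1)d}$ is $o_p(n^{-\beta/(2\beta+d)})$. In particular, $\Delta_n=o_p(\delta_n)$.*

*Proof of Lemma* 4.2. In case (a), take $\widehat w=1$. In case (b), put $p=(k+1)d$ and fix an integer $\gamma>(k+1)(2\beta+d)$. Let $\psi$ be smooth, equal to 1 on $[-3/2,3/2]^p$, and supported in $(-2,2)^p$.

The Fourier coefficients of $\psi f$ on $[-2,2]^p$ are $O(|j|^{-\gamma})$. By (4.1), their empirical versions have mean squared error $O(1/n)$, uniformly in $j$. The empirical Fourier sum $\widehat f$ over $|j|\le N=n^{1/(2\gamma)}$ therefore estimates $\psi f$ with maximal error

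$$O_p(N^pn^{-1/2}+N^{p-\gamma})=O_p(n^{p/(2\gamma)-1/2})=o_p(n^{-\beta/(2\beta+d)}).$$

Take $\widehat w=1/\max(\widehat f,1/n)$, and note that $f$ is bounded away from zero on $(I')^{k+1}$. $\square$

Let $P_j^*$ be the Taylor polynomial of degree $\ell$ of $v\mapsto1/g(x_j+hv)$. Then $\theta^*=(P_0^*,P_1^*)\in\Theta_n$ for large $n$, and

$$(4.3)\qquad \sigma(x_j+hv)P_j^*(v)=\sigma_0+O(h^\beta),\qquad |v|\le1.$$

We identify polynomials with their coefficient vectors. Let $\mathbf S_j=(S_j,A_j)$ be the sums in (2.1), formed with the true weights $w_i$ and the uncontaminated responses. Put $\overline{\mathbf S}_j=E_\varepsilon\mathbf S_j$ and $D_j=\mathbf S_j-\overline{\mathbf S}_j$. Also put

$$N_x=\frac{\#\{i:|X_i-x|\le h\}}{nh^d},\qquad R_x(T)=\frac1{nh^d}\sum_{i=1}^n|Y_i|\,1\{|X_i-x|\le h,\ |Y_i|>T\}.$$

**Lemma 4.3.** *Under Assumptions* 2–4, *the following hold on $\Omega_n$.*

(i) *Let $\eta_i$ be a function of the errors and of $X_i,\dots,X_{i-k}$, with $|\eta_i|\le b_i1\{\min_j|X_i-x_j|\le h\}$, where $b_i$ depends only on the errors. Then*

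$$\sum_{i\ne i'}|\mathrm{Cov}_\varepsilon(\eta_i,\eta_{i'})|=o(h^d)\sum b_i^2,\qquad \mathrm{Var}_\varepsilon\Big(\sum\eta_i\Big)\le Ch^d\sum b_i^2 .$$

(ii) *For $T\ge0$, with $C$ independent of $T$,*

$$E_\varepsilon R_x(T)\le C/(1+T),\qquad E_\varepsilon\{R_x(T)-C/(1+T)\}_+\le C_Tv_n .$$

(iii) *We have $E_\varepsilon\|D_j(P_j^*)\|^2\le Cv_n^2$. For each $\gamma>0$ there is an event $\Xi$, with $\Pr_\varepsilon(\Xi^c)\le C_\gamma v_n$, on which $N_{x_j}\le C$ and*

$$\|D_j(P_j)-D_j(P_j^*)\|\le\gamma|\theta-\theta^*|\qquad(\theta\in\Theta_n,\ j=0,1).$$

*Proof of Lemma* 4.3. The bounded densities and (4.1) give

$$|\mathrm{Cov}_\varepsilon(\eta_i,\eta_{i'})|\le Cb_ib_{i'}\min(h^{2d},|i-i'|^{-\kappa}),\qquad i\ne i',$$

where $\kappa>2$ is arbitrary in case (a). The minimum sums over all lags to $O(h^{2d-2d/\kappa})=o(h^d)$. Together with $2b_ib_{i'}\le b_i^2+b_{i'}^2$, this proves (i).

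For (ii), use

$$|Y_i|1\{|Y_i|>T\}\le2|m(X_i)|1\{2|m(X_i)|>T\}+2L|\varepsilon_i|1\{2L|\varepsilon_i|>T\}.$$

Each term contributes at most $C/(1+T)$ to the conditional mean. By (i), the contribution of the second has conditional variance at most $Cv_n^2$. In the first, the part with $|m|>1/v_n$ has mean at most $Cv_n$. The remaining part has variance at most

$$\frac{Cn}{(nh^d)^2}\Big\{h^d+\sum_{j\ge1}\min(h^{2d},v_n^{-2}j^{-2})\Big\}\le Cv_n .$$

Now apply $(y-a)_+\le y^2/(4a)$, with $a=1/(1+T)$, to the two centered parts.

The first claim in (iii) follows from (i) and Fubini's theorem. Part (i) also gives $\Pr_\varepsilon(N_{x_j}>C)\le Cv_n^2$.

For the last claim, split the gradient $\nabla_PD_j$ according to whether $|Y_i|>T$. The part with $|Y_i|>T$ is bounded by $C\{R_{x_j}(T)+E_\varepsilon R_{x_j}(T)\}$. By (ii), a large fixed $T$ makes this smaller than any prescribed constant, outside an event of probability $O(v_n)$.

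In the other part the summands are bounded by $CT$, and the sum is Lipschitz in $P$ with constant $CT^2(1+N_{x_j})$. Apply (i) and Chebyshev's inequality on a fixed, sufficiently fine net. The norm of this part is then uniformly smaller than any prescribed constant, outside an event of probability $O(v_n^2)$. Since $\Theta_n$ is convex, the claim follows. $\square$

Write $(S,A)\wedge(S',A')=SA'^T-AS'^T$ and $\overline\Psi(\theta)=\overline{\mathbf S}_0(P_0)\wedge\overline{\mathbf S}_1(P_1)$. The next lemma is the main step.

**Lemma 4.4.** *Under the conditions of Theorem* 3.1 *there is a $k_0$ such that, for $k\ge k_0$, large $n$ and on $\Omega_n$,*

$$\|\overline\Psi(\theta^*)\|\le Ch^\beta,\qquad \|\overline\Psi(\theta)\|\ge c|\theta-\theta^*|-Ch^\beta\quad(\theta\in\Theta_n).$$

*Proof of Lemma* 4.4. *Step 1: an exact formula.* For $a,a'\in\mathbb R$ and $y\in\mathbb R^k$, let

$$H(a,a',y)=\frac{\Phi(a,y)\Phi(a',0)-\Phi(a,0)\Phi(a',y)}{a-a'},$$

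extended by continuity to $a=a'$. Define $H_n$ in the same way from $\Phi_n$. Divided differences are averages of first derivatives. Hence $H$ is bounded and Lipschitz, and $H_n=H+o(1)$ on $\Omega_n$ for arguments bounded by $3L^3$.

For a function $U$ on $\mathbb R^k$, put

$$\langle U\rangle=\int_{\max_l|u_l|\le r}U\big(\tau_1\sigma(u_1),\dots,\tau_k\sigma(u_k)\big)\prod_{l=1}^k\pi(u_l)e^{\mathrm i\tau_lm(u_l)}\,du .$$

Let $c_0=(\int_I\pi)^k$, $K_j(v)=K(v)\pi(x_j+hv)$ and $a_j(v)=\sigma(x_j+hv)P_j(v)$. By (4.2),

$$E_\varepsilon S_j=\int K_j(v)q(v)e^{\mathrm itm(x_j+hv)P_j(v)}\big\langle\Phi_n(ta_j(v),\cdot)\big\rangle\,dv .$$

The formula for $E_\varepsilon A_j$ has $c_0\Phi_n(ta_j(v),0)$ in place of the bracket. Write $a_0=a_0(v)$, $a_1=a_1(v')$ and $\mu=m(hv)P_0(v)+m(x+hv')P_1(v')$. Then

$$(4.4)\qquad \overline\Psi(\theta)=c_0t\iint K_0(v)K_1(v')q(v)q(v')^Te^{\mathrm it\mu}(a_0-a_1)\big\langle H_n(ta_0,ta_1,\cdot)\big\rangle\,dv\,dv'.$$

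By (4.3), $a_0-a_1=O(h^\beta)$ at $\theta^*$. This proves the first assertion, without any rate of convergence for $\Phi_n$.

Now put $\delta=|\theta-\theta^*|$, $s=\sigma_1P_1(0)\in[1/(2L^3),2L^3]$ and

$$Q(v,v')=\sigma_0(P_0-P_0^*)(v)-\sigma_1(P_1-P_1^*)(v')=q(v)^T\Gamma q(v').$$

Because $(P_0-P_0^*)(0)=0$, the linear map $\theta-\theta^*\mapsto\Gamma$ is injective. Its range consists of the real matrices supported on the first row and column, and the norm of $\Gamma$ is of exact order $\delta$. Uniformly on $\Theta_n$,

$$(4.5)\qquad a_0-a_1=Q+O(h^\beta)+o(\delta),\qquad a_0=\sigma_0+o(1),\qquad a_1=s+o(1).$$

*Step 2: the mean cannot cancel low frequencies.* By $\cos y\ge1-y^2/2$ and Assumption 3, there is a $t_*\in(0,1/(2L^3)]$ such that, for $|t|\le t_*$ and $n^{-1/d}\le r\le1$,

$$(4.6)\qquad \Big|\iint K_0K_1Q^2e^{\mathrm it\mu}\Big|\ge c\delta^2,\qquad \Big|\int_{|u|\le r}\pi e^{\mathrm itm}\Big|\ge cr^d,\qquad \Big|\int_I\pi e^{\mathrm itm/g}\Big|\ge c .$$

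The number $t_*$ depends only on $L,M,K,\beta,d$ and the bounds for $\pi$. It does not depend on $k$.

*Step 3: dependence identifies scale.* Let $\eta=t_*/L$. By Lemma 4.1, each $\mathcal L\in\mathcal E$ has a $k$ for which $\Lambda_{\mathcal L}\not\equiv1$ on $[-\eta,\eta]^{k+1}$. This property is open in $\mathcal L$ and persists as $k$ increases. By compactness, one $k_0$ serves for all of $\mathcal E$. Remark 2.3 justifies the choice $k_0=j$ in Theorem 3.1.

For $k\ge k_0$ we claim that

$$(4.7)\qquad \int_{|t|,|\tau|\le t_*}t^2|H(t\sigma_0,ts,\sigma_0\tau)|^2\,dt\,d\tau\ge c .$$

All laws in $\mathcal E$ have variance 1, so their weak convergence implies locally uniform convergence of $\Phi$ and $\nabla\Phi$. The integral is thus continuous in $(\mathcal L,\sigma_0,s)$, which ranges over a compact set. It suffices to show that it is never zero.

Suppose that it is zero. Fix $|y|\le\eta$ and put $W(a)=\Phi(a,y)/\varphi(a)$ for $|a|\le1$. If $s=\sigma_0$, then $W'=0$ on $[-\eta,\eta]$. If $s\ne\sigma_0$, then $W(t\sigma_0)=W(ts)$ for $|t|\le t_*$. With $\lambda=\min(s/\sigma_0,\sigma_0/s)<1$, this gives

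$$W(a)=W(\lambda a)=W(\lambda^2a)=\cdots\longrightarrow W(0),\qquad |a|\le\eta .$$

In both cases $\Phi(a,y)=\varphi(a)\Phi(0,y)$ on $[-\eta,\eta]^{k+1}$. Stationarity gives $\Phi(0,y_1,\dots,y_k)=\Phi(y_1,\dots,y_k,0)$, so the factorization can be iterated. It yields $\Lambda_{\mathcal L}\equiv1$ on this cube, a contradiction.

*Step 4: conclusion.* The second bound in (4.6) and the Lipschitz property of $H$ give, for $|\tau|\le t_*$ and $r\ge n^{-1/d}$,

$$|\langle H(t\sigma_0,ts,\cdot)\rangle|\ge r^{kd}\big\{c|H(t\sigma_0,ts,\sigma_0\tau)|-Cr^{\beta\wedge1}\big\}.$$

Restrict $r$ to $[r_1,2r_1]$, with $r_1$ small and fixed. Then (4.7) implies

$$(4.8)\qquad \big\|1\{|t|\le t_*\}\,t\,\langle H(t\sigma_0,ts,\cdot)\rangle\big\|\ge c .$$

By (4.4) and (4.5),

$$\mathrm{tr}\{\Gamma^T\overline\Psi(\theta)\}=c_0t\,\langle H(t\sigma_0,ts,\cdot)\rangle\iint K_0K_1Q^2e^{\mathrm it\mu}+o(\delta^2)+O(\delta h^\beta).$$

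The norm of the left side is at most $C\delta\|\overline\Psi(\theta)\|$. By (4.6) and (4.8), the norm of the right side is at least $c\delta^2-C\delta h^\beta$. Dividing by $\delta$ completes the proof. $\square$

**Lemma 4.5.** *Let Assumption* 2 *hold. Let $U,U_1,U_2,\dots$ be i.i.d. and independent of the covariates. Let $R(u,U)$ be measurable, with $|R(u,U)|\le\overline R(U)$ and $E\overline R(U)^2<3^{-d}M^2$. For each $n$ there is a prior on means satisfying Assumption* 3 *under which the law of $(X_i,m(X_i))_{i\le n}$ is within $1/n$, in total variation, of the law of $(X_i,R(X_i,U_i))_{i\le n}$.*

*Proof of Lemma* 4.5. Partition $I'$ into equal coarse cubes of volume at most $1/n$. Refine this partition to a grid of mesh $s$ on $\mathbb R^d$. On each fine cube put $m(u)=R(u,U)$, with an independent copy of $U$.

Let $s\to0$ with $n$ fixed. The $X_i$ are almost surely distinct, so they lie in different fine cubes with probability tending to one. By the law of large numbers, with probability tending to one, $m^2$ has average at most $3^{-d}M^2$ on every coarse cube. A cube in $I'$ of volume at least $1/n$ is covered by coarse cubes of at most $3^d$ times its volume, so Assumption 3 then holds. Condition the prior on this event and take $s$ small. $\square$

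*Proof of Theorem* 3.1. Work on $\Omega_n\cap\Xi\cap\{\Delta_n\le1\}$. The summands in (2.1) are bounded whatever the responses are. Hence all the sums are bounded by $C$, and estimated weights and outliers change them by at most $C(\Delta_n+\rho_n)$. Put

$$\zeta_x=\|D_0(P_0^*)\|+\|D_1(P_1^*)\|+1_{\Xi^c}.$$

Bilinearity and Lemma 4.3(iii) give, with $C$ independent of $\gamma$,

$$\|\widehat\Psi(\theta)-\overline\Psi(\theta)\|\le C(\Delta_n+\rho_n+\zeta_x+\gamma|\theta-\theta^*|),\qquad\theta\in\Theta_n .$$

Combine this with $\|\widehat\Psi(\widehat\theta)\|\le\|\widehat\Psi(\theta^*)\|$ and Lemma 4.4, and choose $\gamma$ small. We obtain

$$(4.9)\qquad |\widehat\theta-\theta^*|\le C(h^\beta+\Delta_n+\rho_n+\zeta_x),\qquad E_\varepsilon\zeta_x\le Cv_n .$$

Since $\Theta_n$ is bounded, (4.9) holds on all of $\Omega_n$. With Lemma 4.2, it proves the first assertion.

On the cell belonging to a grid point $x$, we have $|\widehat G-1/g|\le C(|\widehat\theta-\theta^*|+h^\beta)$. Summing (4.9) over the $O(h^{-d})$ cells, each of volume $O(h^d)$, proves the second assertion. $\square$

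*Proof of Theorem* 3.2. Put $\pi_j=\pi(x_j)$ and $\mu_j=m(x_j)/g(x_j)$. Define the following functions of $z$:

$$\nu=\langle\Phi(t\sigma_0,\cdot)\rangle,\qquad J_0=t\langle H(t\sigma_0,t\sigma_0,\cdot)\rangle,\qquad J=c_0\pi_0\pi_1e^{\mathrm it(\mu_0+\mu_1)}J_0 .$$

By (4.8), $\|J\|>0$. By (4.9), $|\widehat\theta-\theta^*|=O_p(v_n)$. For any fixed $C$, the set of $\theta$ with $P_0(0)=1$ and $|\theta-\theta^*|\le Cv_n$ eventually lies in $\Theta_n$. The expansions below hold uniformly on such sets.

By the Lebesgue point property, $\pi(x_j+hv)e^{\mathrm itm(x_j+hv)P_j(v)}$ tends to $\pi_je^{\mathrm it\mu_j}$ in $L^1([-1,1]^d)$, uniformly in $t$. Let $\mathbf e=\int Kq=(1,0,\dots,0)^T$. Then (4.4), (4.5) and the orthonormality of $q$ give

$$\overline\Psi(\theta)=J\Gamma+o(v_n),\qquad \overline{\mathbf S}_j=\pi_je^{\mathrm it\mu_j}\big(\nu\,\mathbf e,\ c_0\varphi(t\sigma_0)\mathbf e\big)+o(1).$$

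Write $D_j(P_j^*)=(D_j^S,D_j^A)$. The function $D_j^A$ depends on $t$ alone, has norm $o_p(1)$, and by Lemma 4.3(ii) has Lipschitz constant $O_p(1)$. Hence $\sup_t|D_j^A|=o_p(1)$, and $\|D_0(P_0^*)\wedge D_1(P_1^*)\|=o_p(v_n)$.

Put $B_j=c_0\varphi(t\sigma_0)D_j^S-\nu D_j^A$. Lemmas 4.2 and 4.3(iii) now give, in norm,

$$\widehat\Psi(\theta)=J\Gamma+E_n+o_p(v_n),\qquad E_n=\pi_1e^{\mathrm it\mu_1}B_0\mathbf e^T-\pi_0e^{\mathrm it\mu_0}\mathbf eB_1^T .$$

Like $\Gamma$, the matrix $E_n$ is supported on the first row and column. The function $\Gamma\mapsto\|J\Gamma+E_n\|^2$ is a quadratic with a fixed positive definite Hessian, and its minimizer is $O_p(v_n)$. Comparing $\widehat\theta$ with this minimizer shows that the matrix $\widehat\Gamma$ corresponding to $\widehat\theta$ satisfies

$$\widehat\Gamma=-\|J\|^{-2}\,\mathrm{Re}\int\overline JE_n\,dz+o_p(v_n),$$

where the bar on $J$ denotes complex conjugation. Moreover,

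$$q(0)^T\widehat\Gamma q(0)=-\sigma_1(\widehat P_1-P_1^*)(0)=\sigma_0\{\widehat g(x)/g(x)-1\}+o_p(v_n).$$

In $D_j(P_j^*)$ we may replace $e^{\mathrm itY_iP_j^*(V_{ij})}$ by $e^{\mathrm it(\mu_j+\sigma_0\varepsilon_i)}$. Indeed, the difference is at most

$$\min\big\{2,\ |m(X_i)P_j^*(V_{ij})-\mu_j|+Ch^\beta|\varepsilon_i|\big\},$$

so Lemma 4.3(i) and the Lebesgue point property show that the change has conditional variance $o(v_n^2)$, uniformly in $z$. Therefore

$$\frac{\widehat g(x)}{g(x)}-1=\frac1{nh^d}\sum_i(\eta_i-E_\varepsilon\eta_i)+o_p(v_n),\qquad \eta_i=w_i\Big\{\frac{K^*(V_{i1})}{\pi_1}-\frac{K^*(V_{i0})}{\pi_0}\Big\}\psi_i,$$

where

$$\psi_i=\frac{\mathrm{Re}\int\overline{J_0}\,e^{\mathrm it\sigma_0\varepsilon_i}\{c_0\varphi(t\sigma_0)Z_i(\tau,r)-\nu Z_i(0,1)\}\,dz}{\sigma_0c_0\|J_0\|^2}.$$

Write $\psi_i=\psi(\varepsilon_i,\dots,\varepsilon_{i-k};X_{i-1},\dots,X_{i-k})$. The function $\psi$ is bounded, and continuous in the errors. By Assumption 1, the empirical law of $k+1$ consecutive errors converges weakly in probability. The two windows are eventually disjoint, and $E_\varepsilon\eta_i=O(h^d)$. Thus Lemma 4.3(i) and (4.2) show that $\mathrm{Var}_\varepsilon(v_n\sum\eta_i)$ converges in probability to

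$$(4.10)\qquad \Sigma=\int(K^*)^2\,\sum_{j=0}^1\frac1{\pi_j}\int_{I^k}w(x_j,u)\,E\psi^2(\varepsilon_0,\dots,\varepsilon_{-k};u)\prod_{l=1}^k\pi(u_l)\,du .$$

Finally, split the indices into alternating blocks of lengths $p_n=\lfloor1/(v_n\lambda_n)\rfloor$ and $p_n'=\lfloor p_n/\lambda_n\rfloor$. Choose $\lambda_n\to\infty$ so slowly that $p_n'\to\infty$ and $(n/p_n)\alpha(p_n'-k)\to0$. In case (b) this is possible because $nv_n^{\kappa+1}\to0$.

By Lemma 4.3(i), the short blocks and the last incomplete block are negligible. By (4.1), the long blocks may be treated as conditionally independent. Each normalized block sum is bounded by $Cp_nv_n\to0$, so Lindeberg's theorem applies. The conditional characteristic function thus converges in probability to that of $N(0,\Sigma)$, and bounded convergence removes the conditioning. $\square$

*Proof of Theorem* 3.3. In all cases no law in $\mathcal E$ is maskable, by Remark 2.3 and Lemma 4.1. So (4.9) is available.

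Let $F_n$ be (2.3) formed with $w$, $1/g$ and the uncontaminated responses. Let $\epsilon_x\le C$ be the maximal error of $\widehat G$ on the cell of the grid point $x$. Then, when $\Delta_n\le1$,

$$\sup_{|t|\le1}|\widehat F-F_n|\le C\Big(\Delta_n+\rho_n+\sum_xh^d\epsilon_xR_x(0)\Big).$$

We have $\epsilon_xR_x(0)\le C\epsilon_x+C\{R_x(0)-C\}_+$. By (4.9) and Lemma 4.3(ii), the right side above is therefore $O_p(\delta_n+\rho_n)$.

Since $Y_i/g(X_i)=(m/g)(X_i)+\sigma_0\varepsilon_i$, (4.2) and (4.1) give

$$E_\varepsilon F_n(t)=\Phi_n(\sigma_0t)\prod_{l=0}^k\int_I\pi e^{\mathrm it_lm/g},\qquad \mathrm{Var}_\varepsilon F_n(t)\le C/n .$$

Let $F$ be this conditional mean with $\Phi$ in place of $\Phi_n$. For the true law $\mathcal L$,

$$F(t)F(0)^k=\Lambda_{\mathcal L}(\sigma_0t)\prod_{l=0}^kF(t_l\mathbf e_l).$$

By (4.6), the product on the right is bounded away from zero for $|t|\le t_*$. Replacing $\widehat F$ by $F$ changes the square root of (2.4) by $O_p(\delta_n+\rho_n+\omega_n)$, uniformly in the parameters. Let $\|\cdot\|_*$ be the $L^2$ norm on $[-t_*,t_*]^{k+1}$. The minimizing property then gives

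$$(4.11)\qquad \|\Lambda_{\widehat{\mathcal L}}(\widehat b\,\cdot)-\Lambda_{\mathcal L}(\sigma_0\,\cdot)\|_*=O_p(\delta_n+\rho_n+\omega_n).$$

For (i), first let $\mathcal E=\{\mathcal L\}$. The quotient

$$\|\Lambda_{\mathcal L}(b\,\cdot)-\Lambda_{\mathcal L}(b'\,\cdot)\|_*/|b-b'|$$

extends continuously to $[1/L,L]^2$. If it vanished off the diagonal, iterating the contraction as in Step 3 would give $\Lambda_{\mathcal L}\equiv1$ for $|t|\le t_*/L$. If it vanished on the diagonal, $\Lambda_{\mathcal L}$ would be constant along rays, with the same conclusion. Both contradict $k\ge k_0$. So the quotient is bounded below, and (4.11) bounds $|\widehat b-\sigma_0|$.

For a Gaussian AR(1) law with coefficient $a$,

$$\log\Lambda_{\mathcal L}(bt)=-b^2\sum_{l<l'}a^{l'-l}t_lt_{l'} .$$

When $k\ge2$, (4.11) therefore bounds the errors in $b^2a$ and $b^2a^2$, and hence the error in $b^2=(b^2a)^2/(b^2a^2)$. Theorem 3.1 completes the proof of (i).

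For (ii), fix $s>0$ and consider the compact set of $(b,b',\mathcal L,\mathcal L')$ with $|b-b'|\ge s$. By Lemma 4.1, each of its points has $\|\Lambda_{\mathcal L}(b\,\cdot)-\Lambda_{\mathcal L'}(b'\,\cdot)\|_*>0$ for some $k$. These conditions are open and persist as $k$ increases. Hence, for one $k\ge k_0$, the norm is bounded below on the whole set.

Assumption 1 and equicontinuity in $t$ give $\omega_n\to0$. So (4.11) shows that $\Pr(|\widehat b-\sigma_0|\ge s)\to0$ uniformly. Letting $s$ decrease to zero slowly enough with $n$, with the corresponding $k$, gives a uniformly consistent estimator of $\sigma_0$. Multiply it by the estimator $\widehat g(x)$ based on $k_0$ lags, and square. $\square$

*Proof of Theorem* 3.4. We use Le Cam's two-point bound [**15**, Chapter 2]. Suppose that $T$ is constant under each of two priors, and that its two values differ by at least $2s$. Then $\mathcal R_n(s)\ge(1-\mathrm{TV})/2$, where TV is the total variation distance between the two laws of the data. By Lemma 4.5, we may replace $m(X_i)$ by $R(X_i,U_i)$ at a cost of $o(1)$.

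Let $0\le b\le1$ be smooth and supported in $(-1,1)^d$, with $b(0)=1$. For $0<\lambda\le|x|$ and a small $c_1>0$, put

$$\sigma^{(0)}\equiv1,\qquad \sigma^{(1)}(u)=1+c_1\lambda^\beta b((u-x)/\lambda).$$

Both functions satisfy Assumption 3 and are at most 2. The corresponding values of $T$ differ by at least $c_1\lambda^\beta$.

For (i), fix any law in $\mathcal E$ and take $\lambda=n^{-1/(2\beta+d)}$. Under both hypotheses let $R(u,U)=U\sim N(0,3^{-d}M^2/2)$. Even if the errors are revealed, the Kullback–Leibler divergence is at most

$$C\sum_iE\big[\{\sigma^{(1)}(X_i)-1\}^2\varepsilon_i^2\big]\le Cc_1^2n\lambda^{2\beta+d}=Cc_1^2 .$$

Pinsker's inequality gives (i) when $c_1$ is small.

For (ii), take $\lambda=|x|$ and let the errors have the maskable law. Let $\eta$, $\zeta$ and $\chi$ be as in Lemma 4.1 and its proof, and let $e$ be an independent copy of $\varepsilon_0$. Under hypothesis $j\in\{0,1\}$, take

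$$\sigma=\sigma^{(j)},\qquad R(u,(e,\zeta))=\sigma^{(1-j)}(u)e+\zeta .$$

Lemma 4.5 applies when $M$ is large. Given the covariates, the responses have characteristic function

$$Ee^{\mathrm i\sum_it_i\sigma^{(j)}(X_i)\varepsilon_i}\prod_i\varphi\big(t_i\sigma^{(1-j)}(X_i)\big)\chi(t_i)=\prod_i\varphi\big(t_i\sigma^{(0)}(X_i)\big)\varphi\big(t_i\sigma^{(1)}(X_i)\big)\chi(t_i).$$

Indeed, both sides vanish unless every $|t_i|\le\eta/2$, and in that case the expectation factorizes by Lemma 4.1. The right side does not depend on $j$, so the two laws of the data coincide. This proves (ii).

For (iii), let $c,\xi,\xi'$ be as in Definition 2.1, with finite variances by Lemma 4.1. Compare $\sigma\equiv1$, law $\mathcal L$ and $R=\xi$ with $\sigma\equiv c$, law $\mathcal L'$ and $R=\xi'$. Both are admissible for large $L$ and $M$, and they give the same law of the data. $\square$

**5. Conclusions.** Under a random design, a mean function without regularity can imitate added independent noise. The results show that, in model (1.1), this is the only obstruction to estimating the conditional variance. Its shape is estimable exactly when such noise cannot make the errors independent, and the classical rate then holds whatever the memory of the errors. Over a family of error laws satisfying Assumption 1, its level is estimable exactly when such noise cannot disguise a change of scale.

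The results have several limits. Independence of the covariates and the errors is stronger than the conditional moment restrictions in [**5**, **17**], and it excludes lagged responses as covariates. Dependent covariates are assumed to have smooth joint densities, and only responses may be contaminated. The impossibility statements concern the class $\mathcal F_n$ with large constants, and need not hold for smaller classes of means. The constants in the upper bounds are not uniform near maskable laws. We have not studied the efficient weighting of the frequencies in (2.2), or data-driven choices of $h$ and $k$.
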